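# AN $n^{-1/4}$ BARRIER FOR STUDENTIZED, PREPIVOTED AND ITERATED BOOTSTRAP QUANTILE BANDS

Claude

*Autonomous unpublished manuscript*

We study simultaneous confidence bands for a linear combination of $r$ smooth quantile functions on a compact subinterval of $(0,1)$. A band is formed from pointwise limits and calibrated by the nonsmoothed bootstrap, the limits being recomputed in each resample. For every *locally linear* limit, the band overcovers by a term of exact order $n^{-1/4}$, unless $r=1$ and it is asymptotically a distribution-free band of order statistics. This class of limits contains percentile and studentized limits and is closed under prepivoting.

We also determine the $n^{-1/4}$ term after $k$ levels of bootstrap iteration. Outside the exceptional case it is nonzero for infinitely many $k$. For the band studentized by the bootstrap interquartile range it is positive for each fixed $k$ at all sufficiently high confidence levels.

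*AMS subject classifications.* Primary 62G09, 62G15; secondary 62G30, 60G15.

*Key words and phrases.* Quantile process, confidence band, prepivoting, iterated bootstrap, Bessel process.

## 0. Introduction

Consider $r\ge1$ independent samples. The $i$th consists of $n_i=\pi_in+O(1)$ independent observations with quantile function $Q_i$, where $\pi_i>0$. We seek a confidence band for

$$\theta(q)=\sum_{i=1}^r\lambda_iQ_i(q),\qquad q\in I,$$

where all $\lambda_i\ne0$ and $I\subset(0,1)$ is a compact interval of positive length. The main examples are a single quantile function and a quantile treatment effect $Q_1-Q_2$. *Throughout, each $Q_i$ is twice continuously differentiable near $I$, with $Q_i'>0$.*

Let $L(q,t)$ be a statistic that is nondecreasing in $t\in\mathbb R$, such as the estimate of $\theta(q)$ plus $t$ standard errors. We call it a limit. The bootstrap estimates the simultaneous coverage probability of $[L(q,-t),L(q,t)]$, $q\in I$, and chooses $t$ so that this estimate is $1-\alpha$.

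For one quantile, Falk and Reiss (1989) showed that the error of the nonsmoothed bootstrap behaves like $n^{-1/4}$ times a weighted Brownian motion, and that smoothing improves the rate. They offered this as a partial answer to the question of what smoothing gains. Since their limit is centered, it does little harm to a single interval, whose coverage error is $O(n^{-1/2})$ [Falk and Kaufmann (1991)]. Iteration for a single quantile was studied by Hall and Martin (1989) and, with smoothing, by Ho and Lee (2005). For the quantile process, consistency goes back to Bickel and Freedman (1981). Bertail, Clémençon and Vayatis (2008) obtained rates for smoothed bootstrap bands for the related ROC curve.

For smooth statistics, a slow bootstrap is repaired by studentizing, prepivoting or iterating, and each step gains a power of $n$ [Beran (1987, 1990), Loh (1987), Hall and Martin (1988)]. Can these devices take the place of smoothing for quantile bands?

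In Section 1 we show that no locally linear limit does so. Every such band overcovers at the exact order $n^{-1/4}$, with one exception: a one-sample band between order statistics, which needs no bootstrap. For $r\ge2$ there is no exception. Section 2 shows that percentile limits, two standard studentized limits and all their prepivoted versions are locally linear.

Section 3 treats iteration of the whole band. After $k$ levels of resampling, the coefficient of $n^{-1/4}$ is a $k$th finite difference. Outside the exceptional case it is nonzero for infinitely many $k$. For the band studentized by the bootstrap interquartile range, the coefficients of the Gaussian critical value and of the single, double and triple bootstrap approach the ratios $-1:0.414:0.096:0.046$ as $\alpha\to0$. For each fixed $k\ge1$ the limiting ratio is positive.

The reason is that a resample reproduces the local roughness of a sample and inherits, in addition, the roughness of the data. The inherited noise is centered, but a supremum turns it into a bias. We evaluate this bias with the Bessel process seen at a Brownian maximum. That device comes from the study of discretization errors by Asmussen, Glynn and Pitman (1995); see also Broadie, Glasserman and Kou (1997) and Bisewski and Ivanovs (2020).

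Our results concern resamples of the original sizes, with $L$ recomputed in each. Bands that hold a bootstrap standard error fixed across resamples are not covered.

## 1. The bootstrap error for a band

Put $\varepsilon=n^{-1/4}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-m})$ for every $m$. By Markov's inequality, its conditional probability given any $\sigma$-field then exceeds $1-1/n$ w.o.p. We write $\tilde O(x)$ for a term bounded by $x(\log n)^C$. In statements holding w.o.p., $o(\cdot)$ denotes a nonrandom bound.

Call the population level $-1$ and the data level $0$. Level $j\ge1$ is drawn with replacement from level $j-1$, separately in each sample. The quantile functions at level $j$ can be written as

$$Q_{ij}=Q_{i,j-1}\circ U_{ij},\qquad Q_{i,-1}=Q_i,$$

where the $U_{ij}$ are the empirical quantile functions of independent uniform samples of sizes $n_i$. Let $\theta_j=\sum_i\lambda_iQ_{ij}$, let $L_j$ be $L$ computed at level $j$, and let $\mathcal F_j$ be generated by the levels up to $j$. Define

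$$H_{n,j}(t)=P\{L_j(q,-t)\le\theta_{j-1}(q)\le L_j(q,t)\text{ for all }q\in I\mid\mathcal F_{j-1}\}.\tag{1.1}$$

Thus $H_{n,0}$ is the true coverage function and $H_{n,1}$ is its bootstrap estimate. Put $a_i=\lambda_iQ_i'$, and introduce the local quantile processes

$$e_{ij}(q,u)=\varepsilon^{-1}\Big\{\frac{n^{1/2}\big(Q_{ij}(q+\varepsilon^2u)-Q_{ij}(q)\big)}{Q_i'(q)}-u\Big\}.$$

**1.2 DEFINITION.** The limit $L$ is *locally linear* if there are a positive $w\in C^1(I)$ and signed measures $\mu_{i,q,t}$ of total mass one with the following properties, uniformly for $q\in I$ and bounded $t$. For all $g$ with Lipschitz constant 1,

$$\int e^{|u|}\,|\mu_{i,q,t}|(du)\le C,\qquad\Big|\int g\,d(\mu_{i,q,t}-\mu_{i,q',t'})\Big|\le C(|q-q'|+|t-t'|).\tag{1.3}$$

For every $j\ge0$, w.o.p.,

$$n^{1/2}(L_j(q,t)-\theta_j(q))=tw(q)+\varepsilon\sum_ia_i(q)\int_{|u|\le\log^2n}e_{ij}(q,u)\,\mu_{i,q,t}(du)+o(\varepsilon).\tag{1.4}$$

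So $L$ is, to second order, an affine function of nearby order statistics. Both $w$ and $\mu$ may depend on the unknown $Q_i$.

Let $\Sigma=\operatorname{diag}(1/\pi_i)$, and let $B$ be a Brownian bridge in $\mathbb R^r$ with covariance function $(p\wedge q-pq)\Sigma$. Put

$$v=a/w,\qquad\|v\|^2=v\cdot\Sigma v,\qquad G=v\cdot B,\qquad T=\max_I|G|.$$

Denote by $H$ the distribution function of $T$ and by $\tau^*$ the point where $T$ is attained.

Take two-sided Brownian motions $W,\tilde W$ with covariance $\Sigma$ and a two-sided three-dimensional Bessel process $R$, all independent and starting at zero. For $q\in I$, with $v=v(q)$, let

$$V=\tilde W-\|v\|^{-2}\big(v\cdot\tilde W+\|v\|R\big)\Sigma v,\tag{1.5}$$

so that $v\cdot V=-\|v\|R$. For $z\in\mathbb R^r$ write $\mu_i=\mu_{i,q,-v\cdot z}$ and define

$$
\begin{gathered}
A(s)=\sum_iv_i\int V_i(s+u)\,\mu_i(du),\qquad S(s)=\sum_iv_i\int\{W_i(s+z_i+u)-W_i(s)\}\,\mu_i(du),\\
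\kappa_j(q,z)=E\sup_{s\in\mathbb R}\{A(s)+j^{1/2}S(s)\}.
\end{gathered}\tag{1.6}
$$

**1.7 THEOREM.** *Let $L$ be locally linear.*

(i) *On $(0,\infty)$, $H$ has a continuous positive density $h$, and $E[\kappa_j(\tau^*,B(\tau^*));T\in dt]$ has a continuous density $D_j$. For each $j\ge0$, w.o.p.,*

$$H_{n,j}(t)=H(t)-n^{-1/4}D_j(t)+o(n^{-1/4})$$

*uniformly on compact subsets of $(0,\infty)$.*

(ii) *For every $t>0$ we have $D_1(t)\ge D_0(t)$. Equality holds if and only if*

$$r=1\quad\text{and}\quad\mu_{1,q,\pm t}=\delta_{\pm t/v(q)}\ \text{ for both signs and all }q\in I.\tag{1.8}$$

Under (1.8), formula (1.4) reads $L_0(q,\pm t)=\lambda_1Q_{10}(q\pm n^{-1/2}t/v(q))+o(n^{-3/4})$. Up to the remainder, these are multiples of order statistics with nonrandom ranks.

We need two lemmas. Csörgő and Révész (1978) couple a uniform quantile process based on $m$ observations with a Brownian bridge. The uniform distance between them exceeds $m^{-1/2}(C\log m+x)$ with probability at most $Ce^{-x/C}$, for $0\le x\le m^{1/2}/C$. Hence there are copies $B^j$ of $B$, constructed independently for each level, such that w.o.p.

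$$n^{1/2}(U_{ij}(q)-q)=B_i^j(q)+\tilde O(\varepsilon^2).\tag{1.9}$$

We include $B^j$ in $\mathcal F_j$ and extend it by zero outside $[0,1]$. W.o.p., for all $p,p'$,

$$|B^j(p)-B^j(p')|=\tilde O\big((|p-p'|+n^{-1})^{1/2}\big).\tag{1.10}$$

Put $\omega^j(q,u)=\varepsilon^{-1}(B^j(q+\varepsilon^2u)-B^j(q))$ and $y^{lj}=\sum_{l<m\le j}B^m$. Let $\bar e_{i,-1}=0$ and

$$\bar e_{ij}(q,u)=\sum_{l=0}^j\big\{\omega_i^l(q,y_i^{lj}(q)+u)-\omega_i^l(q,y_i^{lj}(q))\big\}.$$

By (1.10), each of the functions $g=\omega_i^j(q,\cdot)$ and $g=\bar e_{ij}(q,\cdot)$ satisfies $|g(u)-g(u')|=\tilde O((|u-u'|+\varepsilon^2)^{1/2})$. For any such $g$,

$$\int g\,d(\mu_{i,q,t}-\mu_{i,q',t'})=\tilde O(d^{1/2}),\qquad d=|q-q'|+|t-t'|+\varepsilon^2.\tag{1.11}$$

To see this, apply (1.3) to the moving average of $g$ over windows of length $d$.

**1.12 LEMMA.** *W.o.p., $e_{ij}=\bar e_{ij}+\tilde O(\varepsilon^{1/2})$ uniformly for $q\in I$ and $u=\tilde O(1)$. If $L$ is locally linear, then w.o.p., uniformly for $q\in I$ and bounded $t$,*

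$$n^{1/2}(L_j(q,t)-\theta_{j-1}(q))/w(q)=t+v(q)\cdot B^j(q)+\varepsilon\xi(q,t)+o(\varepsilon),$$

*where*

$$\xi(q,t)=\sum_iv_i(q)\int\big\{\omega_i^j(q,u)+\bar e_{i,j-1}(q,u+B_i^j(q))\big\}\,\mu_{i,q,t}(du)=\tilde O(1).\tag{1.13}$$

PROOF. For $j=-1$ the first assertion is Taylor's formula. By (1.9), $U_{ij}(q+\varepsilon^2u)=q+\varepsilon^2x$ with $x=u+B_i^j(q)+\varepsilon\omega_i^j(q,u)+\tilde O(\varepsilon^2)$. The assertion for $j-1$ at the point $x$, together with (1.10), gives

$$\frac{n^{1/2}(Q_{ij}(q+\varepsilon^2u)-Q_{i,j-1}(q))}{Q_i'(q)}-u=B_i^j(q)+\varepsilon\big\{\omega_i^j(q,u)+\bar e_{i,j-1}(q,u+B_i^j(q))\big\}+\tilde O(\varepsilon^{3/2}).\tag{1.14}$$

Subtracting the case $u=0$ gives the assertion for $j$. Now multiply (1.14) by $a_i$, integrate against $\mu_{i,q,t}$, sum over $i$ and use (1.4). The range $|u|>\log^2n$ is negligible by (1.3). □

Next let $\tau$ maximize $G$ on $I$, and put

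$$V_n(s)=\varepsilon^{-1}(B(\tau+\varepsilon^2s)-B(\tau)),\qquad\Gamma_n(s)=\varepsilon^{-1}(G(\tau)-G(\tau+\varepsilon^2s)).$$

We set $\Gamma_n(s)=\infty$ if $\tau+\varepsilon^2s\notin I$.

**1.15 LEMMA.** *The point $\tau$ is a.s. unique, and the following hold for some $c\in(0,1]$.*

(a) *Each of $\tau$ and $\max_IG-\min_IG$ falls in any interval of length $x$ with probability at most $Cx^c$.*

(b) *For $x\ge1$, $P\{\Gamma_n(s)\le|s|^{1/4}\text{ for some }|s|\ge x\}\le Cx^{-c}$.*

(c) *Every moment of the oscillation of $V_n$ on $[m,m+1]$ is bounded uniformly in $n$ and $m\in\mathbb Z$.*

(d) *Jointly with $B$, $(V_n,\Gamma_n)$ converges in law, locally uniformly, to $(V,-v(\tau)\cdot V)$. Given $B$, the process $V$ has the law (1.5) with $q=\tau$.*

PROOF. A linear change of coordinates makes $\Sigma$ the identity. On $I$ we have $dB=dW^0-(1-q)^{-1}B\,dq$ for a Brownian motion $W^0$. Hence $dG=v\cdot dX$, where

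$$dX=dW^0+\phi\,dq,\qquad\phi=\|v\|^{-2}\big((v'-v/(1-q))\cdot B\big)v,$$

and $X$ starts from zero at the left endpoint of $I$.

Since $E\exp(\delta\sup|\phi|^2)<\infty$ for small $\delta>0$, Girsanov's theorem gives an equivalent measure $P'$ under which $X$ is a Brownian motion [Liptser and Shiryaev (2001), Sections 6.2–6.3]. The density $Z=dP/dP'$ equals $\exp(\int\phi\cdot dW^0+\frac12\int|\phi|^2)$. By Cauchy–Schwarz, for small $\delta$,

$$E'Z^{1+\delta}=EZ^\delta\le\Big(E\exp\Big\{(\delta+2\delta^2)\int|\phi|^2\Big\}\Big)^{1/2}<\infty.$$

Under $P'$, the increments of $G$ are those of a Brownian motion with clock $\int\|v\|^2$. They are independent of the Gaussian martingale $N=X-\int\|v\|^{-2}v\,dG$. Integration by parts gives, for $p,p'\in I$,

$$B(p')-B(p)=\frac{v(p)}{\|v(p)\|^2}(G(p')-G(p))+N(p')-N(p)+O(|p'-p|\sup|B|).\tag{1.16}$$

The time of a Brownian maximum is unique and has the arcsine law. Given this time, the two sides of the path are independent meanders [Denisov (1984)]. A standard meander has the square integrable density $(\pi/2)^{1/2}/R(1)$ with respect to the Bessel law [Imhof (1984)].

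Let $P''$ be the law of $(\tau,G(\tau)-G,N)$ obtained from $P'$ by replacing $G(\tau)-G(q)$ with $R(\int_\tau^q\|v\|^2)$, where $R$ is independent of $(\tau,N)$. Two applications of Hölder's inequality give $P(\cdot)\le CP''(\cdot)^{c'}$, with $c'>0$, for events determined by this triple.

Assertion (a) follows from the arcsine law and from the bounded density of the Brownian range under $P'$ [Feller (1951)]. For (b), use Bessel scaling and sum the bound

$$P\Big\{\inf_{s\ge x}R(s)\le y\Big\}=E\min(1,y/R(x))\le yx^{-1/2}\tag{1.17}$$

over dyadic ranges of $s$.

Since $R$ is the norm of a three-dimensional Brownian motion, the rescaled oscillations of $G$ and $N$ have uniform Gaussian tails under $P''$, and hence under $P$. With (1.16) this proves (c) inside $I$. Outside $I$, condition on $B|_I$. The remaining pieces are Brownian bridges with linear drifts of size $O(\sup_I|B|)$, and (c) follows there too.

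Under $P''$ and given $\tau$, the rescaled $R$ and $N$ converge in law. By Blumenthal's zero–one law they are asymptotically independent of the unscaled processes. Thus the convergence persists after weighting by any integrable function of the triple. It therefore holds under $P$ and, by conditioning on the triple, jointly with $B$. Now (1.16) gives (d). □

PROOF OF THEOREM 1.7. Fix $j$, write $B=B^j$, and let $t$ range over a compact subset of $(0,\infty)$.

Choose $b\in C^1([0,1],\mathbb R^r)$ that vanishes at 0 and 1 and has $v\cdot b=1$ on $I$. As $b$ is a Cameron–Martin direction, $B=B^\circ+\zeta b$, where $\zeta$ is a nondegenerate centered normal variable independent of $B^\circ$. Let $\psi$ and $\Psi$ be its density and distribution function. Let $M_\pm=\max_I(\pm v\cdot B^\circ)$, attained at $\tau_\pm$; these points also maximize $\pm G$. Put

$$x_\pm=\pm(t-M_\pm),\qquad B^\pm=B^\circ+x_\pm b,\qquad\rho_\pm=\psi(x_\pm)1\{x_-<x_+\}.$$

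Note that $x_+-x_-=2t-(\max_IG-\min_IG)$ and $T=\max(M_++\zeta,M_--\zeta)$. Hence $H(t)=E(\Psi(x_+)-\Psi(x_-))^+$. The substitutions $t=M_\pm\pm\zeta$ give

$$h(t)=\sum_\pm E\rho_\pm,\qquad D_j(t)=\sum_\pm E\big[\rho_\pm\kappa_j(\tau_\pm,B^\pm(\tau_\pm))\big].\tag{1.18}$$

The function $h$ is continuous by Lemma 1.15(a), and positive because $B$ has full support. Finiteness and continuity of $D_j$ are obtained in Step 4.

*Step 1: integrating out $\zeta$.* Regard $\xi$ in (1.13) as a function of the path $B$, and put

$$\Delta_\pm(B)=\sup_{q\in I}\big\{\pm\xi(q,\mp t)-\varepsilon^{-1}(M_\pm\mp v\cdot B^\circ(q))\big\}.$$

W.o.p. this is $\tilde O(1)$. Let $[\,\cdot\,]_n$ denote truncation at $\pm(\log n)^C$, with $C$ so large that all truncations below are inactive w.o.p.

By Lemma 1.12, the event in (1.1) lies w.o.p. between two events of the form

$$\{\pm(\zeta-x_\pm)\le-\varepsilon\Delta_\pm(B)+o(\varepsilon)\text{ for both signs}\}.$$

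The value of $\Delta_\pm$ matters only if $\zeta-x_\pm=\tilde O(\varepsilon)$. In that case (1.10) gives $\Delta_\pm(B)=\Delta_\pm(B^\pm)+\tilde O(\varepsilon^{1/2})$. We may therefore replace $\Delta_\pm(B)$ by $[\Delta_\pm(B^\pm)]_n$, which is independent of $\zeta$.

Integration over $\zeta$ now yields, up to $o(\varepsilon)$, the conditional mean of

$$\Big(\Psi\big(x_+-\varepsilon[\Delta_+(B^+)]_n\big)-\Psi\big(x_-+\varepsilon[\Delta_-(B^-)]_n\big)\Big)^+.$$

Expand $\Psi$. The kink of the positive part matters only when $x_+-x_-=\tilde O(\varepsilon)$, and so contributes $\tilde O(\varepsilon^{1+c})$ by Lemma 1.15(a). Thus, w.o.p.,

$$H_{n,j}(t)=H(t)-\varepsilon\sum_\pm E\big(\rho_\pm[\Delta_\pm(B^\pm)]_n\mid\mathcal F_{j-1}\big)+o(\varepsilon).\tag{1.19}$$

We treat the plus sign. For the other, apply Lemma 1.15 to $-B$.

*Step 2: localization.* Write $\tau=\tau_+$ and $z=B^+(\tau)$. Then $v(\tau)\cdot z=t$ and $|z|\le C(t+\sup|B^\circ|)$. By Lemma 1.15(b), the supremum defining $\Delta_+$ may be restricted to $|q-\tau|\le\varepsilon$, except on an event of probability $O(\varepsilon^c)$ determined by $B$. This changes the conditional mean in (1.19) by $\tilde O(\varepsilon^c)$.

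Divide $I$ into $K=\lceil n^{c/16}\rceil$ equal blocks. For $l<j$, let $y^l$ be the step function obtained by evaluating $y^{l,j-1}$ at the left endpoint of each block and rounding to $n^{-1}\mathbb Z^r$. For $|q-\tau|\le\varepsilon$, replace $y^{l,j-1}(q)$ by $y^l(\tau)$. Replace $v(q)$, $\mu_{i,q,-t}$ and $B^+(q)$ by their values at $\tau$, and compute $\omega^j$ from $B$ instead of $B^+$. By (1.10) and (1.11), the total error is $\tilde O(K^{-1/4})$ w.o.p. We arrive at

$$\Delta(y)=\sup_{|s|\le1/\varepsilon}\Big\{-\Gamma_n(s)+\sum_iv_i(\tau)\int\big(V_{ni}(s+u)-V_{ni}(s)+W_{ni}(s+z_i+u)-W_{ni}(s)\big)\mu_{i,\tau,-t}(du)\Big\},\tag{1.20}$$

where

$$W_{ni}(s)=\sum_{l<j}\big\{\omega_i^l(\tau,y_i^l(\tau)+s)-\omega_i^l(\tau,y_i^l(\tau))\big\}.$$

W.o.p., $y=(y^l)$ belongs to a nonrandom set of $\exp(\tilde O(K))$ step functions of size $\tilde O(1)$.

*Step 3: removing the conditioning.* Fix a nonrandom $y$ in this set. Regard $F=E(\rho_+[\Delta(y)]_n\mid\mathcal F_{j-1})$ as a function of the Gaussian process $(B^l)_{l<j}$, and add a Cameron–Martin function $g$ to that process.

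If $|u|,|z|\le\log^2n$, then by Cauchy–Schwarz the integrand in (1.20) changes by at most

$$C|z_i+u|^{1/2}\,\|g'\|_{L^2[\tau-2\varepsilon,\tau+2\varepsilon]}.$$

For other $u,z$ the same bound holds with $\|g'\|_2$, and their weight is smaller than any power of $n$. By Lemma 1.15(a),

$$E\|g'\|^2_{L^2[\tau-2\varepsilon,\tau+2\varepsilon]}=\int|g'(p)|^2P\{|\tau-p|\le2\varepsilon\}\,dp\le C\varepsilon^c\|g'\|_2^2.$$

So $F$ has Cameron–Martin Lipschitz constant $\ell=\tilde O(K^{-2})$. The Gaussian concentration inequality states that $P\{|F-EF|>x\}\le2\exp(-x^2/(2\ell^2))$ [see Bogachev (1998)]. Take $x=1/K$ and a union bound. W.o.p., $|F-EF|\le1/K$ simultaneously for all our step functions $y$ and all $t\in n^{-1}\mathbb Z$ in the given range.

*Step 4: the mean.* Let $y=y_n$ be any nonrandom sequence of these step functions, and let $t_n\to t$. Given $B$, the Gaussian process $W_n$ converges in law to $j^{1/2}W$. Its increments have variance $O(|s-s'|)$, so it too satisfies Lemma 1.15(c).

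Put $\delta=c/12$ and $\|f\|_\delta=\sup_m(1+|m|)^{-\delta}\operatorname{osc}_{[m,m+1]}f$. Then

$$|f(s+u)-f(s)|\le C\|f\|_\delta(1+|s|)^\delta(1+|u|)^2,$$

and every moment of $\|V_n\|_\delta$ and $\|W_n\|_\delta$ is bounded in $n$. Hence the sum in (1.20) is at most $Y_n(1+|s|)^\delta$ in modulus, where $Y_n\ge1$ has bounded moments of every order. With $X_n=1+\sup\{|s|:\Gamma_n(s)\le|s|^{1/4}\}$ we obtain

$$|\Delta(y)|\le Y_nX_n^\delta+CY_n^{3/2}.\tag{1.21}$$

By Lemma 1.15(b) this is bounded in $L^2$. The same bounds confine the supremum in (1.20) to a compact set with probability arbitrarily close to one.

Lemma 1.15(d) and (1.3) now show that $\Delta(y_n)$ converges in law, jointly with $B$, to $\sup(A+j^{1/2}S)$ with parameters $(\tau,z)$. Uniform integrability gives $EF\to E[\rho_+\kappa_j(\tau,z)]$. Since the sequences were arbitrary, the convergence is uniform in $y$ and $t$, and the limit is finite and continuous in $t$.

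Together with (1.19), this proves (i) on the grid $n^{-1}\mathbb Z$. Monotonicity of $H_{n,j}$ extends it to all $t$.

*Proof of* (ii). Let $s_0$ be the smallest maximizer of $A$. Since $S$ is centered and independent of $A$,

$$\kappa_1\ge E\{A(s_0)+S(s_0)\}=\kappa_0.$$

The process $S$ is a stationary Gaussian moving average. It vanishes exactly when $(q,z)$ belongs to

$$\mathcal N=\{(q,z):\mu_{i,q,-v(q)\cdot z}=\delta_{-z_i}\text{ for all }i\},$$

which is closed by (1.3). Otherwise $S(d)-S(0)$ has positive variance for some $d$. Given $A$, the variable $S(s_0+d)-S(s_0)$ then exceeds $A(s_0)-A(s_0+d)$ with positive probability. Therefore $\kappa_1>\kappa_0$ off $\mathcal N$, and $\kappa_1=\kappa_0$ on $\mathcal N$.

Suppose that $(q,z)\notin\mathcal N$ and $v(q)\cdot z=\pm t$. Choose a continuous path $f$ that vanishes at 0 and 1, with $f(q)=z$ and $|v\cdot f|<t$ on $I\setminus\{q\}$. With positive probability $B$ is so close to $f$ that $\rho_\pm>0$ and $(\tau_\pm,B^\pm(\tau_\pm))\notin\mathcal N$. By (1.18), $D_1(t)>D_0(t)$.

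Thus equality holds if and only if $\mathcal N$ contains every $(q,z)$ with $|v(q)\cdot z|=t$. For $r\ge2$ this is impossible, since $z$ can move in a hyperplane while the measures stay fixed. For $r=1$ it is (1.8). □

Put $t_\alpha=H^{-1}(1-\alpha)$ for $0<\alpha<1$.

**1.22 COROLLARY.** *If $L$ is locally linear, the band with $t=H_{n,1}^{-1}(1-\alpha)$ has coverage probability*

$$1-\alpha+n^{-1/4}\big(D_1(t_\alpha)-D_0(t_\alpha)\big)+o(n^{-1/4}).$$

*The coefficient is strictly positive unless (1.8) holds at $t_\alpha$.*

PROOF. By Theorem 1.7, the chosen $t$ lies w.o.p. between two nonrandom numbers of the form $t_\alpha+\varepsilon D_1(t_\alpha)/h(t_\alpha)+o(\varepsilon)$. The bands are nested, so it suffices to evaluate $H_{n,0}$ at these numbers. □

## 2. Studentized and prepivoted limits

Let $\Phi$ be the standard normal distribution function. Prepivoting calibrates a limit separately at each $q$. At level $j$ it replaces $L$ by

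$$\hat L_j(q,t)=L_j\big(q,\inf\{s:p_j(q,s)\ge\Phi(t)\}\big),\qquad p_j(q,s)=P\{L_{j+1}(q,s)\ge\theta_j(q)\mid\mathcal F_j\}.$$

Put $\sigma^2(q)=\operatorname{Var}(a\cdot B(q))$. Let $\gamma_{i,q,t}$ be the normal law of $B_i(q)$ given $a\cdot B(q)=-t\sigma(q)$. It is degenerate if $r=1$.

**2.1 THEOREM.** *If $L$ is locally linear, then so is $\hat L$, with weight function $\sigma$ and measures*

$$\hat\mu_{i,q,t}=\delta_0+\mu_{i,q,s}-\mu_{i,q,s}*\gamma_{i,q,t},\qquad s=t\sigma(q)/w(q).\tag{2.2}$$

PROOF. The mean and standard deviation of $\gamma_{i,q,t}$ are locally Lipschitz in $(q,t)$. So the convolutions in (2.2), and hence the $\hat\mu$, satisfy (1.3).

Apply Lemma 1.12 at level $j+1$. For fixed $q$ and bounded $s$, put $\zeta=a\cdot B^{j+1}(q)/\sigma$ and write $B^{j+1}(q)=B^\perp+\zeta b$, with $b\in\mathbb R^r$ and $B^\perp$ independent of $\zeta$. The centered normal variable $\sum_ia_i\int\omega_i^{j+1}(q,u)\mu_{i,q,s}(du)$ has bounded variance, and its covariance with $\zeta$ is $O(\varepsilon)$. It therefore equals $N+O(\varepsilon)\zeta$, where $EN=0$ and $(N,B^\perp)$ is independent of $\zeta$.

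The event defining $p_j(q,s)$ thus lies w.o.p. between two events of the form

$$sw+\sigma\zeta+\varepsilon\{N+X(\zeta)\}\ge o(\varepsilon),\qquad X(x)=\sum_ia_i\int\bar e_{ij}(q,u+B_i^\perp+xb_i)\,\mu_{i,q,s}(du).$$

The term in braces matters only if $\zeta+sw/\sigma=\tilde O(\varepsilon)$. By (1.10) we may therefore replace $X(\zeta)$ by $X(-sw/\sigma)$. Integrating first over $\zeta$ and then over $(N,B^\perp)$, we get w.o.p., uniformly in $q$ and $s$,

$$p_j(q,s)=\Phi\Big(\frac{sw+\varepsilon m(q,s)}\sigma\Big)+o(\varepsilon),\qquad m(q,s)=\sum_ia_i\int\bar e_{ij}(q,\cdot)\,d(\mu_{i,q,s}*\gamma_{i,q,sw/\sigma}).$$

Here $m=\tilde O(1)$. By (1.11), $m$ changes by $\tilde O(\varepsilon^{1/2})$ when $s$ changes by $\tilde O(\varepsilon)$. As $p_j$ is monotone in $s$, the infimum $\hat s$ in the definition of $\hat L_j$ satisfies

$$\hat sw=t\sigma-\varepsilon m(q,t\sigma/w)+o(\varepsilon).$$

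Insert $\hat s$ into (1.4), and use (1.11), Lemma 1.12 and $e_{ij}(q,0)=0$. This gives (1.4) for $\hat L$. □

The following limits are now seen to be locally linear.

(A) The *plain limit* $\theta_0(q)+n^{-1/2}t$ has $w=1$ and $\mu=\delta_0$. Prepivoting it once gives the basic bootstrap limit $L^b$, with $\mu_{i,q,t}=2\delta_0-\gamma_{i,q,t}$.

(B) The *percentile limit* $L^p(q,t)=2\theta_0(q)-L^b(q,-t)$ is a $\Phi(t)$-quantile of the bootstrap distribution of $\theta_1(q)$. It has $w=\sigma$ and $\mu_{i,q,t}=\gamma_{i,q,-t}$.

(C) The limit *studentized by the bootstrap interquartile range* is

$$\theta_0(q)+t\,\frac{L^p(q,x)-L^p(q,-x)}{2x},\qquad x=\Phi^{-1}(3/4).$$

It has $w=\sigma$ and $\mu_{i,q,t}=\delta_0+t\nu_{i,q}$, where $\nu_{i,q}=(\gamma_{i,q,-x}-\gamma_{i,q,x})/(2x)\ne0$.

(D) The limit *studentized by difference quotients* is $\theta_0+n^{-1/2}t\hat\sigma$. Here $\hat\sigma$ is $\sigma$ with each $Q_i'$ replaced by an empirical difference quotient of span $n^{-1/3}$, the order proposed by Hall and Sheather (1988). By (1.9) and (1.10), each $U_{ij}$ moves an interval of this length by $\tilde O(n^{-1/2})$ and changes its length by $\tilde O(n^{-2/3})$. Hence $\hat\sigma=\sigma+\tilde O(n^{-1/3})$ w.o.p. at every level, so that $w=\sigma$ and $\mu=\delta_0$.

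Prepivoting (C) or (D) once gives a pointwise bootstrap-$t$ limit.

**2.3 COROLLARY.** *Start from any of* (A)–(D)*, prepivot any fixed number of times, possibly zero, and calibrate the band by the bootstrap. For every $\alpha\in(0,1)$, the band overcovers at the exact order $n^{-1/4}$, unless $r=1$ and the starting limit is* (B).

PROOF. For $r\ge2$ apply Corollary 1.22. For $r=1$ and $t\ne0$, put $x=t\sigma/a_1=s/v$, with $s$ as in (2.2). That formula becomes

$$\hat\mu-\delta_x=(\mu-\delta_x)*(\delta_0-\delta_{-x}).$$

A finite signed measure that is invariant under a nonzero translation is zero. Hence $\hat\mu=\delta_x$ if and only if $\mu=\delta_x$. The latter always holds for (B), and never for (A), (C) or (D). □

## 3. The iterated bootstrap

We now iterate the calibration of the whole band. For $0<\beta<1$ put $t_{1,j}(\beta)=H_{n,j+1}^{-1}(\beta)$. Given $t_{k,j}$, let $C_{k,j}(\beta)$ be the conditional probability in (1.1) with $t=t_{k,j}(\beta)$, and define

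$$t_{k+1,j}=t_{k,j}\circ C_{k,j+1}^{-1}.$$

Inverses are generalized inverses, and monotone functions are extended to endpoints by their limits. Then $C_{k,0}(1-\alpha)$ is the true coverage probability after $k$ levels of calibration. The case $k=1$ is the ordinary bootstrap, and $k=2$ is the double bootstrap.

**3.1 THEOREM.** *Let $L$ be locally linear, and put $d_k=\sum_{j=0}^k(-1)^{j-1}\binom kjD_j$.*

(i) *For fixed $k\ge1$ and $\alpha\in(0,1)$,*

$$C_{k,0}(1-\alpha)=1-\alpha+n^{-1/4}d_k(t_\alpha)+o(n^{-1/4}).$$

(ii) *If (1.8) fails at $t$, then $d_k(t)\ne0$ for infinitely many $k$.*

(iii) *Suppose that $\mu_{i,q,t}=\delta_0+t\nu_{i,q}$ and that, for each $q$, not all $\nu_{i,q}$ vanish. Then $D_0(t)>0$ for large $t$, and for every fixed $k\ge1$,*

$$\lim_{t\to\infty}\frac{d_k(t)}{D_0(t)}=\frac1{2\sqrt\pi}\int_0^\infty e^{-x}(1-e^{-x})^kx^{-3/2}\,dx>0.$$

PROOF. (i) Put $d_{1,j}=D_{j+1}-D_j$ and $d_{k+1,j}=d_{k,j}-d_{k,j+1}$, so that $d_{k,0}=d_k$. We claim that w.o.p., locally uniformly in $\beta$ and with $t=H^{-1}(\beta)$,

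$$t_{k,j}(\beta)=t+\varepsilon\frac{D_j(t)+d_{k,j}(t)}{h(t)}+o(\varepsilon),\qquad C_{k,j}(\beta)=\beta+\varepsilon d_{k,j}(t)+o(\varepsilon).\tag{3.2}$$

For $k=1$ the first formula follows by inverting the expansion in Theorem 1.7(i). For any $k$, the first formula implies the second, as in Corollary 1.22. The second gives $C_{k,j+1}^{-1}(\beta)=\beta-\varepsilon d_{k,j+1}(t)+o(\varepsilon)$, and hence the first formula for $k+1$.

(ii) The bound (1.21) applies also to the limiting processes, with $Y_n$ replaced by $(j+1)^{1/2}Y$ for a variable $Y$ that has all moments and does not depend on $j$. Thus $D_j(t)=O(j^{3/4})$ as $j\to\infty$. By Newton's formula,

$$D_j=D_0+\sum_{k\ge1}(-1)^{k-1}\binom jkd_k.$$

If only finitely many $d_k(t)$ were nonzero, $D_j(t)$ would be a polynomial in $j$, and therefore constant. This contradicts $D_1(t)>D_0(t)$.

(iii) Each $\nu_{i,q}$ has total mass zero. Therefore

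$$\eta_q(s)=\sum_iv_i(q)\int W_i(s+u)\,\nu_{i,q}(du)$$

is a stationary Gaussian moving average, with kernels $x\mapsto\nu_{i,q}(x,\infty)$. By (1.3), its variance $\varsigma^2(q)$ is positive and continuous. Uniformly in $q$, its covariance decays exponentially and its increments have variance $O(|s-s'|)$. Consequently, uniformly in $q$,

$$E\sup_{|s|\le x}\eta_q(s)=(1+o(1))\,\varsigma(q)(2\log x)^{1/2},\qquad x\to\infty.\tag{3.3}$$

The upper bound follows from Gaussian concentration on unit intervals. The lower bound follows from the Sudakov–Fernique inequality on a grid of spacing $\log x$.

Fix $j$, and let $|v(q)\cdot z|=t\ge2$. The process $R(s)-|\int_0^sdx/R(x)|$ is a two-sided Brownian motion. Hence $V$ is a Brownian motion with covariance $\Sigma$ plus a bounded vector times $|\int_0^sdx/R(x)|$. Substitution in (1.6) gives

$$A(s)+j^{1/2}S(s)=-\|v\|R(s)+t(j+1)^{1/2}\eta(s)+S_z(s)+O(t\Lambda),\tag{3.4}$$

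where $\eta$ has the law of $\eta_q$ and

$$S_z(s)=j^{1/2}\sum_iv_i\{W_i(s+z_i)-W_i(s)\},\qquad\Lambda=\sup_{m\in\mathbb Z}\int_m^{m+1}\frac{dx}{R(x)}.$$

We do not need $\eta$ to be independent of the other terms. Since $ER(1)^{-5/2}<\infty$, the $m$th integral has $L^{5/2}$ norm $O((1+|m|)^{-1/2})$, and so $E\Lambda<\infty$.

Gaussian concentration on unit intervals gives $E\sup_{|s|\le x}|S_z|\le C((1+|z|)\log x)^{1/2}$ for $x\ge2$. It also shows that

$$Y=\sup_s\frac{t(j+1)^{1/2}|\eta(s)|+|S_z(s)|}{\log^{1/2}(2+|s|)}$$

has $L^{5/2}$ norm at most $C(t+|z|^{1/2})$. By (1.17), $E(\inf_{|s|\ge x}R)^{-1/2}\le Cx^{-1/4}$. Apply the inequality $(y-y')^+\le y^{5/4}(y')^{-1/4}$ for $y,y'>0$, together with Cauchy–Schwarz, on dyadic ranges of $s$. For $x\ge2$ this yields

$$E\sup_{|s|\ge x}\big(Y\log^{1/2}(2+|s|)-\|v\|R(s)\big)^+\le C(t+|z|^{1/2})^{5/4}x^{-1/8}\log x.\tag{3.5}$$

Suppose first that $|z|\le t^{3/2}$. For a lower bound on $\kappa_j$, restrict (3.4) to $|s|\le t^2$, where $E\sup R=O(t)$. For an upper bound, split at $x=t^{2+\delta}$ with arbitrary $\delta>0$, so that (3.5) is $o(t)$. By (3.3), uniformly in such $(q,z)$,

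$$\kappa_j(q,z)=(2+o(1))\,\varsigma(q)\,t\,\big((j+1)\log t\big)^{1/2}.$$

For all $z$, (3.4) and (3.5) with $x=2$ give $|\kappa_j|\le C(t+|z|)^2$. In (1.18) we have $|z|\le C(t+\sup|B^\circ|)$, so the event $|z|>t^{3/2}$ contributes $O(e^{-t^3/C})$. This is negligible, because restricting (1.18) to $\sup|B^\circ|\le1$ shows that $h(t)\ge e^{-Ct^2}$ for large $t$.

Hence $D_0(t)>0$ eventually, and $D_j(t)/D_0(t)\to(j+1)^{1/2}$. It remains to insert

$$(j+1)^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-(j+1)x})x^{-3/2}\,dx$$

into the definition of $d_k$. □

**3.6 COROLLARY.** *Consider the studentized band* (C)*. For every $k\ge1$ there is an $\alpha_k>0$, depending on the model, such that the following holds for $\alpha<\alpha_k$. The Gaussian critical value $t_\alpha$ undercovers and the $k$-level bootstrap overcovers, both at the exact order $n^{-1/4}$.*

For this band and large $t$, the double bootstrap also misjudges the bootstrap error. The ratio of $H_{n,2}(t)-H_{n,1}(t)$ to $H_{n,1}(t)-H_{n,0}(t)$ has a nonrandom limit in probability, which tends to $(\sqrt3-\sqrt2)/(\sqrt2-1)\approx0.77$ as $t\to\infty$. This contrasts with the consistency of the iterated smoothed bootstrap noted at the end of Falk and Reiss (1989).

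**Final remark.** The rate $n^{-1/4}$ is not intrinsic to the confidence problem. Let $\tilde Q_i$ be the convolution of $Q_{i0}$, extended as a constant beyond each endpoint, with a smooth compactly supported probability density of bandwidth $n^{-1/3}$. By (1.9) and (1.10), $\tilde Q_i'=Q_i'+\tilde O(n^{-1/3})$ near $I$ w.o.p. Hence, w.o.p. on $I$,

$$n^{1/2}\sum_i\lambda_i(\tilde Q_i\circ U_{i1}-\tilde Q_i)=a\cdot B^1+\tilde O(n^{-1/3}),\qquad n^{1/2}(\theta_0-\theta)=a\cdot B^0+\tilde O(n^{-1/2}).$$

The plain band, calibrated by resampling from the $\tilde Q_i$, therefore has coverage error $\tilde O(n^{-1/3})$. For $r\ge2$ this is of smaller order than the error of every band in Corollary 1.22.

## REFERENCES

ASMUSSEN, S., GLYNN, P. and PITMAN, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* **5** 875–896.

BERAN, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* **74** 457–468.

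BERAN, R. (1990). Refining bootstrap simultaneous confidence sets. *J. Amer. Statist. Assoc.* **85** 417–426.

BERTAIL, P., CLÉMENÇON, S. and VAYATIS, N. (2008). On bootstrapping the ROC curve. *Adv. Neural Inf. Process. Syst.* **21**.

BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

BISEWSKI, K. and IVANOVS, J. (2020). Zooming-in on a Lévy process: Failure to observe threshold exceedance over a dense grid. *Electron. J. Probab.* **25**. arXiv:1904.06162.

BOGACHEV, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc., Providence.

BROADIE, M., GLASSERMAN, P. and KOU, S. (1997). A continuity correction for discrete barrier options. *Math. Finance* **7** 325–349.

CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

DENISOV, I. V. (1984). A random walk and a Wiener process near a maximum. *Theory Probab. Appl.* **28** 821–824.

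FALK, M. and KAUFMANN, E. (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. *Ann. Statist.* **19** 485–495.

FALK, M. and REISS, R.-D. (1989). Weak convergence of smoothed and nonsmoothed bootstrap quantile estimates. *Ann. Probab.* **17** 362–371.

FELLER, W. (1951). The asymptotic distribution of the range of sums of independent random variables. *Ann. Math. Statist.* **22** 427–432.

HALL, P. and MARTIN, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75** 661–671.

HALL, P. and MARTIN, M. A. (1989). A note on the accuracy of bootstrap percentile method confidence intervals for a quantile. *Statist. Probab. Lett.* **8** 197–200.

HALL, P. and SHEATHER, S. J. (1988). On the distribution of a studentized quantile. *J. Roy. Statist. Soc. Ser. B* **50** 381–391.

HO, Y. H. S. and LEE, S. M. S. (2005). Iterated smoothed bootstrap confidence intervals for population quantiles. *Ann. Statist.* **33** 437–462.

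IMHOF, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. *J. Appl. Probab.* **21** 500–510.

LIPTSER, R. S. and SHIRYAEV, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer, Berlin.

LOH, W.-Y. (1987). Calibrating confidence coefficients. *J. Amer. Statist. Assoc.* **82** 155–162.
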